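# Placing Green Bridges Approximately, with Habitats of Any Shape: Tight Ratios under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wildlife crossings (green bridges) reconnect habitats that roads have cut apart. In the graph model of this task, one seeks a cheapest edge set in which each of several given vertex sets, the habitats, induces a connected graph. The problem is easy if the habitats induce trees and NP-hard if they induce cycles. We determine the best constant approximation ratio for *every* family of habitat shapes, assuming P ≠ NP and the Unique Games Conjecture, a proof of which was announced in 2026. The ratio is the largest size of a bond (a minimal edge cut) in a member of the family. If bond sizes are unbounded, no constant ratio is possible. In particular, the known ratio $\lfloor d^2/4\rfloor$ for topic-connected overlays with topics of size $d$ is optimal, whereas earlier lower bounds were linear in $d$.

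The lower bounds hold for unit costs. With one exception, they also hold when the maximum degree is bounded by a constant depending on the family and the ratio. The exception consists of habitats built from triangles and single edges. For these, the best ratio is $2$ in general but $3/2$ on bounded-degree graphs.

## 1 Introduction

Roads and railways divide the living space of animals into patches. Green bridges let animals pass between patches, but they are expensive, so one bridge should serve several species where possible. Fluschnik and Kellerhals [10] model the patches as vertices and the candidate bridges as edges. We study the optimization version of their problem.

**Problem 1.** 1-Reach Green Bridges Placement with Costs (1-Reach GBP-C)

**Input:** A graph $G=(V,E)$, costs $c\colon E\to\mathbb N$, and a set $\mathcal H$ of habitats $H\subseteq V$, each inducing a connected graph on at least two vertices.

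**Task:** Find a cheapest $F\subseteq E$ such that $(H,\{e\in F: e\subseteq H\})$ is connected for every $H\in\mathcal H$.

The unit-cost version is called 1-Reach GBP.

Herkenrath, Fluschnik, Grothe, and Kellerhals [14] asked how the graphs induced by the habitats affect the complexity. They showed that trees are easy and that cycles of any fixed length are NP-hard. For lengths at least four, their hardness holds on graphs of bounded degree, while for triangles they left this question open. They also found that a simple approximation works well in experiments, and they proposed studying other habitat shapes.

**Our contributions.** We classify the approximability of the problem for all habitat shapes, on general graphs and on graphs of bounded degree.

A *habitat family* $\mathcal F$ is a nonempty, possibly infinite set of connected graphs with at least two vertices. In an *$\mathcal F$-instance*, every habitat induces a graph isomorphic to a member of $\mathcal F$. A *bond* of a connected graph is an inclusion-minimal edge set whose deletion disconnects it. Let
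$$\beta(\mathcal F):=\sup\{|K| : K\text{ is a bond of some }J\in\mathcal F\}.$$
Call $\mathcal F$ *triangular* if every block of every member is an edge or a triangle, and at least one is a triangle.

| Habitat family | General graphs | Bounded degree |
|---|---|---|
| **any triangular family** | $2$ | $3/2$ |
| **any other family $\mathcal F$** | $\beta(\mathcal F)$ | $\beta(\mathcal F)$ |
| trees | $1$ | $1$ |
| $\{C_3\}$ or $\{P_2,C_3\}$ | $2$ | $3/2$ |
| $\{C_\ell\}$ with $\ell\ge4$, or all cycles | $2$ | $2$ |
| $\{K_d\}$, or all shapes on at most $d$ vertices, $d\ge 4$ | $\lfloor d^2/4\rfloor$ | $\lfloor d^2/4\rfloor$ |

*Table 1: The classification (first two rows) and examples. Every finite ratio listed is achieved in polynomial time, with costs (Theorems 2 and 3). Under the Unique Games Conjecture, every smaller constant ratio is NP-hard, even with unit costs (Theorem 1). In the last column, the algorithms work for every fixed degree bound, and the degree bound needed for hardness depends on the family and the ratio.*

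A proof of the Unique Games Conjecture (UGC) [16] has been announced in a preprint [20]. With that result, our lower bounds become unconditional NP-hardness results. We keep the assumption explicit.

The main work lies in the lower bounds. A bond with $k$ edges demands that one of $k$ edges be taken, which suggests a reduction from vertex cover in $k$-uniform hypergraphs. This is direct if the bond is a matching, or a star whose center may have unbounded degree. On $d$ vertices, however, such bonds have fewer than $d$ edges. The edges of a larger bond form cycles and cannot be chosen independently of each other.

We resolve this by letting each edge represent a walk in a unique game. A habitat consists of walks from a common center, and no single edge reveals where on its walk that center lies. The argument needs only two disjoint edges in the bond. Among 2-connected graphs, the triangle alone has no largest bond of this kind, and for triangles we give a better algorithm.

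**Further related work.** On complete graphs with unit costs, Problem 1 is known as Minimum Topic-Connected Overlay or Subset Interconnection Design. It has a logarithmic approximation [4] and is logarithmically hard to approximate [1].

The closest work is by Hosoda et al. [15]. For habitats of size at most $d$, they gave a $\lfloor d^2/4\rfloor$-approximation and lower bounds linear in $d$, with and without the UGC. They also ruled out the ratio $694/693$ when every vertex lies in at most six habitats. Corollary 1 closes their gap in $d$ under the UGC.

Cohen et al. [5] proved a P versus NP-hard dichotomy for other requirements on the habitats. The exact complexity of green bridges placement with small habitats and small degrees has been studied for diameter two [22] and for 2-connectivity [9]. Corollary 2 treats both variants. For hitting copies of a 2-connected graph by *vertices*, tight or nearly tight lower bounds are known [3, 13].

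## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Random choices are uniform unless stated otherwise.

**Graph Theory.** An edge cut of a connected graph is a bond exactly if both of its sides induce connected graphs. The bonds of a connected graph are the bonds of its blocks. Every bond is a bipartite edge set.

**Basic Observations.** The definition of a bond gives the following.

**Observation 1.** *A set $F\subseteq E$ is a solution if and only if it meets every bond of $G[H]$ for every $H\in\mathcal H$.*

**Lemma 1.** *Every 2-connected graph $J$ on at least four vertices has a largest bond that contains two disjoint edges.*

*Proof.* A bond without two disjoint edges is a star. The center of the star is alone on its side, since otherwise it would be a cut vertex. So it suffices to find a largest bond with at least two vertices on each side.

Suppose that a largest bond consists of the edges at a vertex $v$. Some neighbor $u$ of $v$ is not a cut vertex of $J-v$. Indeed, if $J-v$ has cut vertices, then by 2-connectivity each of its leaf blocks contains such a neighbor. The edges leaving $\{u,v\}$ now form a bond of size $\deg v+\deg u-2\ge\deg v$. ∎

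**Set Families.** Let $\mu_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p$. For $\mathcal A\subseteq2^{[R]}$, let $\mathrm{Inf}^p_i(\mathcal A)$ be the probability that flipping $i$ in a $\mu_p$-random set changes its membership in $\mathcal A$. Put $I_p(\mathcal A)=\sum_i\mathrm{Inf}^p_i(\mathcal A)$. A family is *monotone* if it is closed under supersets. It is a *$T$-junta* if membership depends only on the intersection with $T$. We use two known results.

- *Russo's formula* [21]. If $\mathcal A$ is monotone, then $\frac{d}{dp}\mu_p(\mathcal A)=I_p(\mathcal A)$.
- *Friedgut's theorem* [11]. For all $B,\eta,p_0>0$ there is an $h$, independent of $R$, with the following property. If $p_0\le p\le1-p_0$ and $I_p(\mathcal A)\le B$, then $\mu_p(\mathcal A\triangle\mathcal A')\le\eta$ for some $T$-junta $\mathcal A'$ with $|T|\le h$.

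**Quasirandom Labels.** Let $q$ be a prime, $X=\mathbb F_q^t$, and $N=|X|$. The inner product $\langle x,y\rangle$ takes each nonzero value on exactly $N(N-1)/q$ ordered pairs. For $\emptyset\ne S\subseteq\mathbb F_q$ and $f\colon X^2\to\mathbb R$, let
$$\nu_S(x,y)=\frac q{|S|}\,\mathbf 1[\langle x,y\rangle\in S],\qquad \|f\|_\square=\max_{u,v\colon X\to[0,1]}\bigl|\mathbb E\,f(x,y)u(x)v(y)\bigr|.$$
By Fourier expansion, $\nu_S-1$ is a combination of the matrices $(e^{2\pi \mathrm i s\langle x,y\rangle/q})_{x,y}$ with $s\neq0$, with coefficients of modulus at most one. Each of these matrices has orthogonal rows, and thus operator norm $\sqrt N$. Hence
$$\|\nu_S-1\|_\square\le q/\sqrt N.\tag{1}$$

The next lemma is a simple case of the dense model method (see [6]).

**Lemma 2.** *Fix $d\ge 2$, $q$, and $\eta>0$, and let $t$ be sufficiently large. Call $g\colon X^2\to[0,1]$ a* model *of $f$ if $\|f-g\|_\square\le\eta$.*

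*(i) Every $f$ with $0\le f\le\nu_S$ has a model, and the constant $1$ is a model of $\nu_S$.*

*(ii) Give each two-element subset of $[d]$ an order $ij$ and a function $f_{ij}\colon X^2\to[0,q]$ with a model $g_{ij}$. Suppose that $\mathbb E\prod_{ij} g_{ij}(x_i,x_j)>2d^2q^{d^2}\eta$. Then there are pairwise distinct $x_1,\dots,x_d\in X$ with $f_{ij}(x_i,x_j)>0$ for all these pairs.*

*Proof.* (i) By the weak regularity lemma [12], $X$ has a partition into at most $b=b(q,\eta)$ parts such that $\|f-\bar f\|_\square\le\eta/2$. Here a bar denotes averaging over each product of two parts. Put $g=\min\{\bar f,1\}$. Then
$$0\le\bar f-g\le|\bar\nu_S-1|\quad\text{and}\quad \mathbb E|\bar\nu_S-1|\le b^2\|\nu_S-1\|_\square.$$
Both claims now follow from (1) for large $t$.

(ii) Replace the $g_{ij}$ by the $f_{ij}$ one at a time. Once all variables other than $x_i,x_j$ are fixed, the product of the other factors has the form $q^{d^2}u(x_i)v(x_j)$ with $u,v\colon X\to[0,1]$. So each replacement changes the expectation by at most $q^{d^2}\eta$, and $\mathbb E\prod f_{ij}(x_i,x_j)>d^2q^{d^2}\eta$. Tuples with a repeated entry contribute at most $d^2q^{d^2}/N$. The claim follows once $N\ge1/\eta$. ∎

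## 3 Lower Bounds

This section proves our main result.

**Theorem 1.** *Assume the UGC. Let $\mathcal F$ be a habitat family and let $\alpha\ge1$ be a constant. Approximating 1-Reach GBP within $\alpha$ on $\mathcal F$-instances is NP-hard*

*(i) if $\alpha<\beta(\mathcal F)$;*

*(ii) on graphs of maximum degree at most some $\Delta(\mathcal F,\alpha)$, if $\alpha<\beta(\mathcal F)$ and $\mathcal F$ is not triangular;*

*(iii) on graphs of maximum degree at most some $\Delta(\mathcal F,\alpha)$, if $\alpha<3/2$ and $\mathcal F$ is triangular.*

A *unique game* is a bipartite multigraph on a vertex set $W=W_1\cup W_2$ together with a permutation $\pi_e$ of $[R]$ for each oriented edge (*arc*) $e$. Opposite arcs carry inverse permutations. A labeling $\sigma\colon W\to[R]$ *satisfies* an arc $e$ from $a$ to $b$ if $\pi_e(\sigma(a))=\sigma(b)$. The *value* of the game is the largest fraction of arcs satisfied by one labeling.

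**Problem 2.** Gap Unique Games$(\zeta,R,D)$

**Input:** A $D$-regular unique game with label set $[R]$.

**Question:** Is its value at least $1-\zeta$ (yes) or at most $\zeta$ (no)?

The UGC states that for every $\zeta\in(0,1/2)$ there are $R$ and $D\ge2$ for which this problem is NP-hard.

The restriction to constant degree is standard [18]. Replace a vertex of degree $n$ by $n$ copies, and join its $n$ edge ends to the copies along a constant-degree bipartite expander. The value does not drop, and by the expander mixing lemma it rises by at most the normalized second singular value. Doing this on both sides and then duplicating the vertices of one side gives a regular game.

Walks are sequences of arcs. For a walk $P$, let $P^{-1}$ be its reversal and $\pi_P$ the composition of the permutations along it. By regularity, a subwalk at fixed positions of a uniformly random walk is again uniform.

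**Observation 2.** *Consider a no-instance with lists $\Sigma(a)\subseteq[R]$ of size at most $\ell$ for $a\in W$. Let $P$ be a uniformly random walk of length $n\ge1$, with start $a$ and end $b$. Then $\Pr[\pi_P(\Sigma(a))\cap\Sigma(b)\neq\emptyset]\le\ell^2\zeta$.*

*Proof.* Draw two labelings $\sigma,\sigma'$ independently from the lists, using any label where a list is empty. It suffices to show that $\Pr[\pi_P(\sigma(a))=\sigma'(b)]\le\zeta$ for fixed $\sigma,\sigma'$.

For each vertex $w$, define $\sigma''(w)$ by pulling $\sigma'$ back along a random walk of length $n-1$ from $w$. The probability in question is the expected fraction of arcs that are satisfied when tails are labeled by $\sigma$ and heads by $\sigma''$. As the game is bipartite, this is at most $\zeta$. ∎

We also need to attach short lists to large set families. The argument adapts those of Dinur and Safra [8] and of Khot and Regev [17].

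**Lemma 3.** *Let $k\ge2$, $0<\delta\le1/4$, and $p=1-1/k-\delta$. There are $\kappa=\kappa(k,\delta)\geq 1$ and a notion of* core *of a family, invariant under permutations of $[R]$, with the following properties.*

*(i) Every $\mathcal A\subseteq2^{[R]}$ with $\mu_p(\mathcal A)\ge\delta/4$ has a core $C\subseteq[R]$ with $|C|\le\kappa$.*

*(ii) If $C_j$ is a core of $\mathcal A_j$ for $j\in[k]$ and $\bigcap_jC_j=\emptyset$, then there are $A_j\in\mathcal A_j$ with $\bigcap_jA_j=\emptyset$.*

*Proof.* Take $h\geq 1$ from Friedgut's theorem with $B=1/\delta$, $\eta=\delta/(16k)$, and $p_0=1/(2k)$. Let $\mathcal A^\uparrow$ be the family of all supersets of members of $\mathcal A$. Call $C$ a core of $\mathcal A$ if some $T\subseteq C$ with $|T|\le h$ satisfies
$$\Pr_{A\sim\mu_{1-1/k}}\bigl[(A\cup T)\setminus O\in\mathcal A^\uparrow\bigr]>1-\tfrac1k\quad\text{for all }O\subseteq[R]\setminus C\text{ with }|O|\le kh.\tag{2}$$

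(i) By Russo's formula, $I_{p'}(\mathcal A^\uparrow)\le1/\delta$ for some $p'\in[p,1-1/k]$. Note that $p'$ and $1-p'$ are at least $1/(2k)$. Let $\mathcal A'$ be the $T$-junta that Friedgut's theorem gives for $\mathcal A^\uparrow$. Then $\mu_{p'}(\mathcal A')\ge\delta/8$. Hence, conditioned on some value of $A\cap T$, a $\mu_{p'}$-random set $A$ lies outside $\mathcal A^\uparrow$ with probability at most $8\eta/\delta=1/(2k)$. By monotonicity,
$$\Pr_{A\sim\mu_{p'}}[A\cup T\in\mathcal A^\uparrow]\ge1-\tfrac1{2k}.$$

Choose $\tau>0$ with $kh\tau(2k)^{(k+1)h}<1/(2k)$, and let
$$C=T\cup\{i:\mathrm{Inf}^{p'}_i(\mathcal A^\uparrow)\ge\tau\}.$$
Then $|C|\le\kappa:=h+1/(\delta\tau)$.

Now remove the elements of $O$ one at a time. Removing $i$ lowers the probability by at most the influence of $i$ conditioned on the values of at most $(k+1)h$ other coordinates. This is at most $\tau(2k)^{(k+1)h}$. So the inequality in (2) holds for bias $p'$, and by monotonicity for bias $1-1/k$.

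(ii) Let $T_j$ witness that $C_j$ is a core, and put $T^*=\bigcup_jT_j$ and $O_j=T^*\setminus C_j$. Assign each element of $[R]$ independently to a random index in $[k]$. Let $A'_j$ consist of the elements not assigned to $j$, so that $A'_j\sim\mu_{1-1/k}$.

By (2) and a union bound, some outcome has $(A'_j\cup T_j)\setminus O_j\in\mathcal A_j^\uparrow$ for all $j$. These $k$ sets have no common element: an element of $T^*$ lies in some $O_j$, and any other element is missing from some $A'_j\cup T_j$. Take $A_j\in\mathcal A_j$ to be a subset of the $j$-th set. ∎

**Constructions.** The first construction handles bonds with two disjoint edges. Its use of walks is reminiscent of gap amplification [7]. The other two constructions handle triangles.

**Construction 1.** Fix a graph $J$ on $[d]$, a partition $[d]=Y\cup Z$, and a set $K$ of $k$ edges of $J$ between $Y$ and $Z$, two of which are disjoint. We write edges of $K$ as $ij$ with $i\in Y$ and $j\in Z$. Fix a rational $\delta\in(0,1/4]$.

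*Constants.* Take $p$ and $\kappa$ from Lemma 3, and let $z$ be the denominator of $p$. Put
$$\gamma=(\delta/4)^{d^2},\qquad\theta=\frac\gamma{4\kappa},\qquad L=\Bigl\lceil\frac4{\theta^2}\Bigr\rceil,\qquad\zeta=\min\Bigl\{\frac{\theta^4}{2\kappa^2},\frac\delta{2L}\Bigr\}.$$
Let $R,D$ be given by the UGC for $\zeta$. Put $m=L^2D^{2L}z^R$, and choose a prime $q\ge m+2$. Choose $\eta\in(0,\delta/8]$ with
$$2d^2q^{d^2}\eta<\tfrac\gamma2\,2^{-kR}(\delta/4)^k.\tag{3}$$
Finally, take $X=\mathbb F_q^t$ as in Lemma 2, with $N\ge1/\eta$. The input is an instance of Gap Unique Games$(\zeta,R,D)$.

*Codes.* An *arm* at $w\in W$ is a walk from $w$ with length in $[L]$. A random arm is obtained by choosing first its length and then its steps uniformly. A *code* is a pair $\lambda=(P,A)$, where $P$ is a walk of length between $2$ and $2L$ and $A\subseteq[R]$.

To draw a *random code*, pick $w\in W$ and two independent random arms $Q,Q'$ at $w$. Let $P=Q^{-1}Q'$, and draw $A\sim\mu_p$ independently. Given its length, $P$ is uniform. Each code $\lambda$ has probability $m(\lambda)/(|W|m)$ for a positive integer $m(\lambda)$. These integers sum to $m$ over the codes whose walk starts at a given vertex $a$. For each $a$, assign to these codes pairwise disjoint sets $S_\lambda\subseteq\mathbb F_q\setminus\{0,1\}$ with $|S_\lambda|=m(\lambda)$.

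*Graph.* The vertex set of $G$ is $W\times X\times\{Y,Z\}$. There are two kinds of edges.

- For each code $\lambda=(P,A)$ with $P$ from $a$ to $b$, join $(a,x,Y)$ and $(b,y,Z)$ by a *coded edge* with code $\lambda$ whenever $\langle x,y\rangle\in S_\lambda$.
- Join distinct vertices $(a,x,\cdot)$ and $(b,y,\cdot)$ by a *plain edge* whenever $\langle x,y\rangle=1$ and $a,b$ have distance at most $2L$ in the game.

*Habitats.* Consider any $w\in W$, any arms $Q_1,\dots,Q_d$ at $w$ with ends $a_1,\dots,a_d$, and any sets $A_e\subseteq[R]$ for $e\in K$ with $\bigcap_{e\in K}A_e=\emptyset$. For $ij\in K$, put
$$\lambda_{ij}=\bigl(Q_i^{-1}Q_j,\ \pi_{Q_i}(A_{ij})\bigr).\tag{4}$$
Consider further any pairwise distinct $x_1,\dots,x_d\in X$ such that, for $i\ne j$,
$$\langle x_i,x_j\rangle\in\begin{cases}S_{\lambda_{ij}}&\text{if }ij\in K,\\ \{1\}&\text{if }ij\in E(J)\setminus K,\\ \{0\}&\text{if }ij\notin E(J).\end{cases}$$
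For each such choice, add the habitat $\{(a_i,x_i,Y):i\in Y\}\cup\{(a_j,x_j,Z):j\in Z\}$. It induces a copy of $J$ in which exactly the edges of $K$ are coded. ⋄

Let $M=|W|mN(N-1)/q$ be the number of coded edges. The code of a uniformly random coded edge is a random code. At most $2D^{2L}$ vertices of the game are within distance $2L$ of a given one. Hence the maximum degree of $G$ is at most the constant $4ND^{2L}$, and the number of plain edges is at most
$$4|W|D^{2L}N(N-1)/q\le4M/L^2\le\delta M.$$
The construction is deterministic and takes polynomial time.

A *conflict system* is a simple bipartite graph $G_0$ with a set $\mathcal K$ of *conflicts*. A conflict is a pair of distinct edges with a common endpoint. A *cover* is an edge set that meets every conflict, and $\mathrm{cov}$ denotes the minimum size of a cover. The next construction makes auxiliary edges negligible by replication, as in [15].

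**Construction 2.** Let $J$ be a connected graph with a triangle block. Deleting the three edges of this block leaves components $J_1,J_2,J_3$, which we root at the vertices of the triangle. Let $(G_0,\mathcal K)$ be a conflict system and let $n\in\mathbb N$.

Replace each vertex $v$ of $G_0$ by copies $v_1,\dots,v_n$, and each edge $uv$ by all $n^2$ edges $u_iv_j$. For each conflict $\{vu,vu'\}$ and each $i\in[n]$, add the edge $u_iu'_i$ if it is absent. Also attach new copies of $J_1,J_2,J_3$ with roots $v_i,u_i,u'_i$, respectively.

For each conflict and all $i,j\in[n]$, add a habitat consisting of that conflict's copies rooted at $v_i$, $u_j$, and $u'_j$. It induces $J$. ⋄

**Construction 3.** Fix a rational $\delta\in(0,1/4]$, put $p=1/2-\delta$, and let $z$ be the denominator of $p$. Take $h$ from Friedgut's theorem with $B=1/\delta^2$, $\eta=\delta$, and $p_0=1/4$. Put $\zeta=\delta/(h^2+2)$, and let $R,D$ be given by the UGC. Choose a prime $q>Dz^R$, and choose $X=\mathbb F_q^t$ so large that
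$$\frac{1+q/\sqrt N}{1-1/N}\le1+\delta.\tag{5}$$

Given an instance of Gap Unique Games$(\zeta,R,D)$, a code is now a pair $\lambda=(e,A)$, where $e$ is an arc from $W_1$ to $W_2$ and $A\subseteq[R]$. For each $a\in W_1$, assign to the codes whose arc starts at $a$ pairwise disjoint sets $S_\lambda\subseteq\mathbb F_q\setminus\{0\}$ with $|S_\lambda|=z^R\mu_p(A)$.

The graph $G_0$ has vertex set $W\times X$. For each code $\lambda=(e,A)$ with $e$ from $a$ to $b$, join $(a,x)$ and $(b,y)$ whenever $\langle x,y\rangle\in S_\lambda$. This edge *shows* the set $A$ at $(a,x)$ and the set $\pi_e(A)$ at $(b,y)$. Two distinct edges are in conflict if they show disjoint sets at a common endpoint. ⋄

The maximum degree of $G_0$ is at most $DN$. The code of a random edge consists of a uniform arc from $W_1$ to $W_2$ and an independent $\mu_p$-random set.

**Correctness.** We begin with Construction 1.

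**Proposition 1.** *Construction 1 has the following properties.*

*(yes) For a yes-instance, some set of at most $(1/k+3\delta)M$ edges contains all plain edges and at least one coded edge of every habitat.*

*(no) For a no-instance, every set of at most $(1-\delta)M$ edges avoids all coded edges of some habitat.*

*Proof.* (yes) Let $\sigma$ satisfy at least a $1-\zeta$ fraction of the arcs. Let $F$ contain all plain edges. Add each coded edge whose code $(P,A)$ has an unsatisfied arc on $P$ or has $\sigma(a)\notin A$, where $a$ is the start of $P$. Then
$$|F|\le(\delta+2L\zeta+1-p)M\le(1/k+3\delta)M.$$
In any habitat, some $ij\in K$ has $\sigma(w)\notin A_{ij}$. Either $Q_i$ contains an unsatisfied arc, or $\sigma(a_i)=\pi_{Q_i}(\sigma(w))\notin\pi_{Q_i}(A_{ij})$. In both cases, the edge corresponding to $ij$ lies in $F$.

(no) Let $|F|\le(1-\delta)M$. We proceed in four steps.

*Step 1: From $F$ to set families.* For a code $\lambda=(P,A)$ with $P$ from $a$ to $b$, let
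$$f_\lambda(x,y)=\nu_{S_\lambda}(x,y)\cdot\mathbf 1\bigl[\{(a,x,Y),(b,y,Z)\}\notin F\bigr],$$
and fix a model $g_\lambda$ of $f_\lambda$. At least a $\delta$ fraction of the coded edges lie outside $F$. So for a random code,
$$\mathbb E_{\lambda,x,y}\,g_\lambda(x,y)\ge\delta(1-1/N)-\eta\ge3\delta/4.$$
Define
$$\mathcal A(P,x,y)=\{A\subseteq[R]:g_{(P,A)}(x,y)\ge\delta/4\}.$$
Since $g_\lambda\le1$, the expectation of $\mu_p(\mathcal A(P,x,y))$ is at least $\delta/2$. Call $(P,x,y)$ *heavy* if this measure is at least $\delta/4$. For the walk $P$ of a random code and random $x,y$, the triple is heavy with probability at least $\delta/4$.

For each heavy triple, fix a core $C(P,x,y)$ of $\mathcal A(P,x,y)$ of size at most $\kappa$. For all other triples, put $C(P,x,y)=\emptyset$.

Now draw $w\in W$, independent random arms $Q_1,\dots,Q_d$ at $w$, and independent $x_1,\dots,x_d\in X$. For $e=ij\in K$, let
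$$T_e=(Q_i^{-1}Q_j,x_i,x_j),\qquad\mathcal A_e=\pi_{Q_i}^{-1}(\mathcal A(T_e)),\qquad C_e=\pi_{Q_i}^{-1}(C(T_e)).$$
If $T_e$ is heavy, then $C_e$ is a core of $\mathcal A_e$.

*Step 2: All $T_e$ are heavy with probability at least $\gamma$.* Given $w$, the pairs $\omega_i=(Q_i,x_i)$ are independent and identically distributed. Let $\chi(\omega_i,\omega_j)$ indicate that $(Q_i^{-1}Q_j,x_i,x_j)$ is heavy, and let $\rho_w$ be its mean given $w$. Applying Jensen's inequality twice, still given $w$, yields
$$\mathbb E\prod_{i\in Y,\,j\in Z}\chi(\omega_i,\omega_j)\ \ge\ \Bigl(\mathbb E\prod_{i\in Y}\chi(\omega_i,\omega)\Bigr)^{|Z|}\ \ge\ \rho_w^{|Y||Z|},$$
where $\omega$ is a further independent pair. We have $\mathbb E\rho_w\ge\delta/4$ and $|Y||Z|\le d^2$, so a third application gives the claim.

*Step 3: For disjoint $e,e'\in K$, we have $\Pr[C_e\cap C_{e'}\ne\emptyset]\le\gamma/2$.* Because $e$ and $e'$ are disjoint, $C_e$ and $C_{e'}$ are independent and identically distributed given $w$. For $r\in[R]$, let
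$$\phi_w(r)=\Pr[r\in C_e\mid w],\qquad \Sigma(w)=\{r:\phi_w(r)\ge\theta\}.$$
Since $\sum_r\phi_w(r)\le\kappa$, we have $|\Sigma(w)|\le\kappa/\theta$. Given $w$, the two sets share an element outside $\Sigma(w)$ with probability at most
$$\sum_{r\notin\Sigma(w)}\phi_w(r)^2\le\theta\kappa=\gamma/4.$$
It remains to show that $\xi:=\Pr[C_e\cap\Sigma(w)\ne\emptyset]$ is at most $\gamma/4$.

Write $e=ij$ and $T_e=(P,x,y)$. Let $n$ be the length of $P$, let $w_0,\dots,w_n$ be its vertices, and let $s$ be the length of $Q_i$. Thus $w=w_s$. Every possible pair $(P,s)$ has probability $1/(|W|L^2D^n)$. So given $T_e$, the position $s$ is uniform in
$$U_n=\{u\in[L]:n-u\in[L]\}.$$
Let $s'$ be a second uniform element of $U_n$, independent of everything else given $n$. The length $n$ occurs with probability $|U_n|/L^2$, so
$$\Pr[s=s']=(2L-1)/L^2\le2/L.$$

Pick a random $r\in C(T_e)$, independently of $s$ and $s'$ given $T_e$. Call a position $u$ *good* if the permutation along the first $u$ arcs of $P$ maps $r$ into $\Sigma(w_u)$. If $C(T_e)$ is empty, no position is good. Then $s$ is good with probability at least $\xi/\kappa$. Given $T_e$ and $r$, the positions $s$ and $s'$ are independent and identically distributed. By Cauchy–Schwarz, both are good with probability at least $(\xi/\kappa)^2$.

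If both are good, the subwalk between them maps an element of the list at its start into the list at its end. Given $n$, $s$, and $s'$, this subwalk is uniform of length $|s-s'|$. Observation 2 therefore gives
$$(\xi/\kappa)^2\le2/L+(\kappa/\theta)^2\zeta\le\theta^2.$$
Hence $\xi\le\kappa\theta=\gamma/4$.

*Step 4: Finding the habitat.* By Steps 2 and 3, with probability at least $\gamma/2$, all $T_e$ are heavy and $\bigcap_{e\in K}C_e=\emptyset$. In that event, Lemma 3(ii) gives sets $A_e\in\mathcal A_e$ with empty intersection.

There are at most $2^{kR}$ tuples of sets. So we can fix $w$, the arms, and sets $A_e$ with empty intersection such that
$$\Pr_{x_1,\dots,x_d}[A_e\in\mathcal A_e\text{ for all }e\in K]\ge\tfrac\gamma2\,2^{-kR}.$$
For the codes $\lambda_{ij}$ defined by (4), this implies
$$\mathbb E\prod_{ij\in K}g_{\lambda_{ij}}(x_i,x_j)\ge\tfrac\gamma2\,2^{-kR}(\delta/4)^k.$$

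Apply Lemma 2(ii) with the functions $f_{\lambda_{ij}}$ on $K$. Use $\nu_{\{1\}}$ on the other edges of $J$ and $\nu_{\{0\}}$ on its non-edges, both with model $1$. By (3), we obtain distinct $x_1,\dots,x_d$ at which all these functions are positive. They define a habitat none of whose coded edges lies in $F$. ∎

*Proof of Theorem 1(ii).* We have $\beta(\mathcal F)>1$ and $\mathcal F$ is not triangular, so some member has a block on at least four vertices. The bonds of such blocks have at least two edges, and those of smaller blocks have at most two. Hence $\beta(\mathcal F)$ is the supremum of the bond sizes in blocks on at least four vertices. By Lemma 1, some $J\in\mathcal F$ has a bond $K$ with $k>\alpha$ edges, two of which are disjoint.

Apply Construction 1 with the sides of $K$ as $Y$ and $Z$. The graph $J-K$ is disconnected, and adding any edge of $K$ connects it. By Proposition 1, the optimum is at most $(1/k+3\delta)M$ for yes-instances and exceeds $(1-\delta)M$ for no-instances. For small $\delta$, the quotient exceeds $\alpha$. ∎

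We turn to triangles.

**Lemma 4.** *The optimum of the instance from Construction 2 lies between $n^2\,\mathrm{cov}$ and $n^2\,\mathrm{cov}+n|\mathcal K||E(J)|$.*

*Proof.* Fix $i,j\in[n]$. The $i$-th copy of the first side of $G_0$ and the $j$-th copy of the second side are joined by a copy of $G_0$. These $n^2$ copies are edge-disjoint. In each of them, every conflict is a bond of a habitat, so a solution contains a cover of each copy.

Conversely, take all copies of the edges of a minimum cover, together with all edges added for conflicts. This is a solution of at most the stated size. ∎

*Proof of Theorem 1(i).* By (ii), we may assume that $\mathcal F$ is triangular, so $\beta(\mathcal F)=2$. Under the UGC, the vertex cover number is NP-hard to approximate within any constant below $2$ [17].

Given a graph with at least one edge, let $G_0$ be a star with one edge for each of its vertices, and let the conflicts correspond to its edges. Then $\mathrm{cov}\ge1$ is its vertex cover number. Apply Construction 2 with a member $J\in\mathcal F$ that has a triangle block, and with $n=\lceil|\mathcal K||E(J)|/\delta\rceil$. By Lemma 4, the optimum lies between $n^2\,\mathrm{cov}$ and $(1+\delta)n^2\,\mathrm{cov}$. It suffices to choose $\delta>0$ with $(1+\delta)\alpha<2$. ∎

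*Proof of Theorem 1(iii).* Let $(G_0,\mathcal K)$ come from Construction 3, and put $M_0=|E(G_0)|$. We show that $\mathrm{cov}\le(1/2+2\delta)M_0$ for yes-instances and $\mathrm{cov}\ge(3/4-8\delta)M_0$ for no-instances.

(yes) Let $\sigma$ be an optimal labeling. Take each edge whose code $(e,A)$ has $e$ unsatisfied or has $\sigma(a)\notin A$, where $a$ is the start of $e$. These are at most $(\zeta+1/2+\delta)M_0$ edges. Every other edge shows a set containing $\sigma(w)$ at each of its endpoints $(w,x)$. So no two of the other edges are in conflict.

(no) Let $F_0$ be a cover. For a vertex $v$ of $G_0$, let $\mathcal B(v)$ consist of all supersets of the nonempty sets shown at $v$ by edges outside $F_0$. Any two members of $\mathcal B(v)$ intersect, so $\mu_{1/2}(\mathcal B(v))\le1/2$. As $\mathcal B(v)$ is monotone, the same bound holds for every smaller bias.

Consider a code $(e,A)$ with $e$ from $a$ to $b$ and $A\ne\emptyset$. By (1) and (5), the fraction of its edges that lie outside $F_0$ is at most
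$$\Pr_{x,y}\bigl[A\in\mathcal B(a,x)\text{ and }\pi_e(A)\in\mathcal B(b,y)\bigr]+\delta.$$
A random labeling shows that $1/R\le\zeta$. So the codes with $A=\emptyset$ account for a fraction $(1-p)^R\le(3/4)^R\le2/R\le2\zeta$ of the edges. Therefore
$$1-\frac{|F_0|}{M_0}\le\mathbb E_{e,x,y}\,\mu_p\bigl(\pi_e(\mathcal B(a,x))\cap\mathcal B(b,y)\bigr)+\delta+2\zeta.\tag{6}$$

By Russo's formula, some $p'\in[p,1/2]$ has $\mathbb E_v\,I_{p'}(\mathcal B(v))\le1/\delta$. Call $v$ *bad* if $I_{p'}(\mathcal B(v))>1/\delta^2$. At most a $\delta$ fraction of the vertices are bad, and for these we put $T(v)=\emptyset$. For every other $v$, the family $\mathcal B(v)$ is within $\mu_{p'}$-distance $\delta$ of a $T(v)$-junta with $|T(v)|\le h$.

In (6), one of $(a,x)$ and $(b,y)$ is bad with probability at most $2\delta$. For fixed $x,y$, apply Observation 2 to the lists $T(\cdot,x)$ on $W_1$ and $T(\cdot,y)$ on $W_2$. It shows that $\pi_e(T(a,x))$ meets $T(b,y)$ with probability at most $h^2\zeta$.

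In all remaining cases, the two juntas depend on disjoint coordinates after applying $\pi_e$, and are thus independent. The intersection in (6) then has $\mu_{p'}$-measure at most
$$(1/2+\delta)^2+2\delta\le1/4+4\delta.$$
The intersection is monotone, so its $\mu_p$-measure is no larger. Altogether, the right side of (6) is at most $1/4+7\delta+(h^2+2)\zeta=1/4+8\delta$, as claimed.

Finally, apply Construction 2 with a member $J\in\mathcal F$ that has a triangle block, and with the constant $n=\lceil DN|E(J)|/\delta\rceil$. The resulting graph has bounded degree. Since $|\mathcal K|\le DNM_0$, Lemma 4 gives a gap between $(1/2+3\delta)n^2M_0$ and $(3/4-8\delta)n^2M_0$. The quotient tends to $3/2$ as $\delta\to0$. ∎

## 4 Upper Bounds

The algorithms in this section allow arbitrary costs and need no complexity assumption.

### 4.1 The general case

By Observation 1, our problem is a hitting set problem. Hosoda et al. [15] used this view for complete graphs. The standard primal-dual algorithm [2] applies without listing the bonds.

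**Theorem 2.** *If $\beta(\mathcal F)$ is finite, then 1-Reach GBP-C on $\mathcal F$-instances has a polynomial-time $\beta(\mathcal F)$-approximation.*

*Proof.* Maintain residual costs, initially $c$, and let $F$ be the set of edges of residual cost zero.

While $F$ leaves some habitat $H$ disconnected, take a component $C$ of $H$ under $F$ and a component $C'$ of $G[H]-C$. The edges of $G[H]$ leaving $C'$ all end in $C$, so none of them is in $F$. They form a bond $K$, because $G[H]-C'$ is connected. Subtract the least residual cost $y_K$ in $K$ from all edges of $K$.

Each round adds an edge to $F$, so there are at most $|E|$ rounds. Every solution meets every chosen bond, and thus costs at least $\sum_Ky_K$. At the end,
$$c(F)\le\sum_K|K|\,y_K\le\beta(\mathcal F)\sum_Ky_K.\qquad∎$$

### 4.2 Triangles in graphs of bounded degree

For a triangular family, the edges of any bond share a vertex. If degrees are small, we can list all ways of meeting the bonds at that vertex.

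**Theorem 3.** *Let $\mathcal F$ be triangular. On $\mathcal F$-instances $I$ of maximum degree $\Delta$, 1-Reach GBP-C has a $3/2$-approximation running in $2^{O(\Delta)}|I|^{O(1)}$ time.*

*Proof.* Take all edges that form a bond on their own, and discard the bonds they meet. The remaining bonds are pairs of edges with a common endpoint. Meeting them is a weighted vertex cover problem on the ground set $E$.

The theorem of Nemhauser and Trotter [19] yields, in polynomial time, disjoint sets $E_1,E'\subseteq E$ with the following properties. Here $\mathrm{OPT}'$ is the least cost of meeting all pairs contained in $E'$.

- Adding $E_1$ to any set that meets the pairs contained in $E'$ gives a set that meets all pairs.
- The optimum equals $c(E_1)+\mathrm{OPT}'$.
- $\mathrm{OPT}'\ge c(E')/2$.

It thus suffices to approximate $\mathrm{OPT}'$, and we may assume $c(E')>0$.

For $v\in V$, call a set of edges of $E'$ at $v$ a *local cover* if it meets every pair contained in $E'$ whose common endpoint is $v$. Consider the linear program that chooses, for each $v$, a distribution on its at most $2^\Delta$ local covers. It requires both endpoints of each $e\in E'$ to include $e$ with the same probability $x_e$, and it minimizes $\sum_e c(e)x_e$. An optimal cover gives a feasible solution, so the value is at most $\mathrm{OPT}'$.

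Let every vertex draw a local cover independently, and take the union. It meets all pairs in $E'$ and contains $e$ with probability $2x_e-x_e^2$. This function of $x_e$ is concave and increasing on $[0,1]$. With $y=\mathrm{OPT}'/c(E')\in[1/2,1]$, the expected cost is therefore at most
$$c(E')(2y-y^2)=(2-y)\,\mathrm{OPT}'\le\tfrac32\,\mathrm{OPT}'.$$
Fixing the vertices' choices one by one, using conditional expectations, makes the algorithm deterministic. ∎

### 4.3 Habitats of bounded size

We first return to the setting of Hosoda et al. [15], in which $G$ is complete and costs are one.

**Corollary 1.** *Assume the UGC, and consider Minimum Topic-Connected Overlay with habitats (topics) of size at most $d$, where $d\ge3$. Every constant ratio $\alpha<\lfloor d^2/4\rfloor$ is NP-hard to achieve. For $d\ge4$, this remains true when each vertex lies in a number of habitats bounded in terms of $d$ and $\alpha$. For $d=3$, every fixed such bound allows the ratio $3/2$, and every smaller ratio is NP-hard for some bound.*

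*Proof.* We have $\beta(\{K_d\})=\lfloor d^2/4\rfloor$. Edges that lie in no habitat can be added or deleted without changing the problem. After deleting them, the degree is bounded if and only if the number of distinct habitats per vertex is bounded. Now apply Theorems 1 and 3. ∎

Proposition 1 does not mention connectivity, so it also applies to the variants studied in [22] and [9].

**Corollary 2.** *For feasible instances with habitats of size at most $d$, the following ratios are achievable in polynomial time:*

*(i) $d-1$, if $d\ge4$ and every habitat must have diameter at most two in the solution;*

*(ii) $\lfloor(d-1)^2/4\rfloor$, if $d\ge5$ and every habitat must be 2-connected in the solution.*

*Under the UGC, every smaller constant ratio $\alpha$ is NP-hard, even with unit costs and with maximum degree bounded in terms of $d$ and $\alpha$.*

*Proof.* The algorithm of Theorem 2 only needs, for a violated habitat $H$, a small set of missing edges that every solution meets. In (i), take two vertices at distance more than two. Pick one missing edge on each of the at most $d-1$ paths of length at most two between them in $G[H]$. In (ii), deleting some vertex splits the rest of $H$ into two nonempty parts with no chosen edge between them. Take the edges of $G$ between these parts.

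For hardness, apply Proposition 1 with $J=K_d$. In (i), let $K$ be a spanning tree with exactly two inner vertices. In (ii), let $K$ be a balanced complete bipartite graph on $d-1$ of the vertices. In both cases, $K$ is bipartite, has the stated size, and contains two disjoint edges. Moreover, $J-K$ violates the requirement, and adding any edge of $K$ restores it. ∎

## 5 Conclusion

Assuming the UGC and P ≠ NP, the largest bond of the habitats determines the best constant approximation ratio for placing green bridges. Bounding the degree by an arbitrarily large constant changes this ratio only for triangular families, where it drops from $2$ to $3/2$. Triangles, the one cycle length for which Herkenrath et al. [14] left hardness on bounded-degree graphs open, thus behave differently from every other 2-connected shape.

The degree bounds in our reductions are very large, and the graphs need not be planar. Our lower bounds therefore say nothing about planar graphs or about a given small degree such as four. It would be interesting to know how fast the best ratio for maximum degree $\Delta$ approaches the values in Table 1.

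## References

1. D. Angluin, J. Aspnes, and L. Reyzin. Inferring social networks from outbreaks. *ALT*, 2010.
2. R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2, 1981.
3. N. Brüstle, T. Elbaz, H. Hatami, O. Kocer, and B. Ma. Approximation algorithms for hitting subgraphs. arXiv:2011.14450.
4. G. Chockler, R. Melamed, Y. Tock, and R. Vitenberg. Constructing scalable overlays for pub-sub with many topics. *PODC*, 2007.
5. N. Cohen, F. Havet, D. Mazauric, I. Sau, and R. Watrigant. Complexity dichotomies for the Minimum F-Overlay problem. arXiv:1703.05156.
6. D. Conlon, J. Fox, and Y. Zhao. A relative Szemerédi theorem. *Geom. Funct. Anal.* 25, 2015.
7. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
8. I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. Math.* 162, 2005.
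9. G. Ellmies and T. Fluschnik. Placing green bridges optimally for robust habitat reconnection. arXiv:2602.19834.
10. T. Fluschnik and L. Kellerhals. Placing green bridges optimally, with a multivariate analysis. *CiE*, 2021.
11. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.
12. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
13. V. Guruswami and E. Lee. Inapproximability of H-Transversal/Packing. arXiv:1506.06302.
14. M. Herkenrath, T. Fluschnik, F. Grothe, and L. Kellerhals. Placing green bridges optimally, with habitats inducing cycles. arXiv:2201.12273.
15. J. Hosoda, J. Hromkovič, T. Izumi, H. Ono, M. Steinová, and K. Wada. On the approximability and hardness of Minimum Topic Connected Overlay and its special instances. arXiv:1107.2443.
16. S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.
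17. S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2 − ε. *J. Comput. Syst. Sci.* 74, 2008.
18. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM* 57, 2010.
19. G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Math. Program.* 8, 1975.
20. OpenAI. The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.
21. L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56, 1981.
22. C. Wallisch, T. Fluschnik, and L. Kellerhals. Placing green bridges optimally, with close-range habitats in sparse graphs. arXiv:2510.21540.
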